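# Interpolate to Be Consistent: on the Necessity of Benign Overfitting in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a learner can lose by declining to fit the label noise in a well-specified linear model. Cheng, Duchi and Kuditipudi showed that the loss can be positive. When the feature covariance is known, however, it is at most a constant factor in excess risk. We show that with unknown covariance it can be the difference between consistency and inconsistency. For every fixed noise level and every large sample size $n$, we construct a random Gaussian linear model of dimension $\exp(O(n^{3/2}))$ in which an exact interpolator has excess risk $\tilde O(n^{-1/2})$. In this model the excess risk of every estimator is at least a constant multiple of its training error, up to a negligible term. Thus every consistent estimator must asymptotically interpolate the noisy labels. The gap is optimal up to logarithms: under Gaussian noise, the training error of any estimator can be raised to any fixed fraction of the noise variance at the cost of a factor $O(\sqrt n)$ in excess risk.

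## 1 Introduction

The theory of benign overfitting shows that an estimator can interpolate noisy labels and still be consistent [1]. Cheng, Duchi and Kuditipudi [4] ask whether fitting the noise is ever *required*. They study linear regression with known covariance, an isotropic prior, noise variance $\sigma^2$ and $d/n\to\gamma>1$. As $\sigma\to0$, they find that optimal prediction requires training error $O(\sigma^4)$, and that a substantially larger training error $\epsilon^2$ adds order $\epsilon^2$ to the prediction error.

This penalty is small compared with the error already present. For isotropic features their optimal excess risk is at least $1-1/\gamma$, and training only down to the noise level adds at most $\sigma^2/(1+\sqrt\gamma)^2$. No estimator is consistent in that model. At a fixed noise level, the best estimator also has training error bounded away from zero.

It is therefore natural to ask how far the necessity of interpolation can be pushed. Is there a linear model, at a fixed signal-to-noise ratio, in which consistent prediction is possible but only by interpolating? And by how large a factor can fitting the noise reduce the excess risk?

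We answer both questions. We keep Gaussian features, independent Gaussian noise and an exactly linear response, but we draw the covariance at random together with the parameter and allow the dimension to be very large. For a suitable prior, every estimator satisfies, with probability tending to one,

$$
\mathsf{Pred}(\hat\theta)\ \ge\ c\cdot\mathsf{Train}(\hat\theta)-\frac{\log n}{n},
$$

where $\mathsf{Pred}$ is the excess prediction error and $\mathsf{Train}$ is the training error. In the same model an exact interpolator has $\mathsf{Pred}=O(n^{-1/2}\log^7 n)$ (Theorem 1). Fitting the noise thus gains a factor $\tilde\Omega(\sqrt n)$, and no linear model with Gaussian noise allows a gain beyond $O(\sqrt n)$ (Theorem 2). Finally, we show that any such example needs an unknown, ill-conditioned covariance and must be tailored to the sample size (Theorem 3).

### 1.1 Related work

Feldman [7] began the study of necessary memorization with a model of long-tailed classification, and Brown et al. [2] gave information-theoretic versions. The closest works to ours are [4] and its extension to general priors by Cheng and Barber [3]. The latter show that the Bayes estimator has expected training error at least $\sigma^4/(\mathsf V+\sigma^2)$, where $\mathsf V$ is the signal variance, and that too much overfitting is harmful when $\sigma^2\ge\mathsf V$. Both papers fix the test covariance. Theorem 1 shows that the picture can reverse without this assumption: at unit signal variance and any fixed $\sigma$, every good estimator has vanishing training error.

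Among ridge estimators, a zero or near-zero penalty can be optimal despite noise [13, 16]. These results compare estimators within one family, whereas our lower bound covers all estimators. Ranade and Sahai [12] give a stylized noiseless model with an unknown spike direction in which the opposite happens, and every good linear predictor has large training error. Muthukumar et al. [11] and Ghosh and Belkin [8] show that consistent prediction with training error well below the noise level requires $d/n\to\infty$. An example like ours therefore cannot lie in the proportional regime.

Several ideas in our proofs have precedents. The example exploits the requirement that the output be a linear predictor, in the spirit of lower bounds for proper learning [5]. Its use of alternating forms, which vanish unless all $n$ examples are combined, resembles threshold secret sharing [15]. Polynomials like the one in Appendix B.1 are classical [9]. Theorem 2 measures overfitting by perturbing the labels, as in Ye's generalized degrees of freedom [17]. Theorem 3 adapts the standard comparison of posterior sampling with the Bayes rule [10] and the subsampling idea of [14].

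## 2 Problem formulation

A *model* is a pair $(\Sigma,\theta)$, where $\Sigma\in\mathbb R^{d\times d}$ is positive semidefinite and $\theta\in\mathbb R^d$.

**Assumption A1** (Gaussian linear model). The pair $(\Sigma,\theta)$ is drawn from a known prior. Given the pair, the rows of $X\in\mathbb R^{n\times d}$ are i.i.d. $\mathsf N(0,\Sigma)$, and $y=X\theta+\sigma w$. The noise $w\sim\mathsf N(0,I_n)$ is independent of $(\Sigma,\theta,X)$, and $\sigma>0$ is known.

**Assumption A2** (Arbitrary estimators). An estimator $\hat\theta\in\mathbb R^d$ is any measurable function of $(X,y)$ and an independent random seed.

The errors of an estimator are

$$
\mathsf{Train}(\hat\theta)=\frac1n\|X\hat\theta-y\|^2,\qquad
\mathsf{Pred}(\hat\theta)=\|\hat\theta-\theta\|_\Sigma^2=(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta).
$$

The papers [3, 4] work with the expectations of these quantities given $X$. We state our bounds in probability, so that rare events can neither produce a large risk nor satisfy a constraint on training error. The dimension and the prior may depend on $n$. A sequence of estimators is *consistent* if $\mathsf{Pred}\to0$ in probability.

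We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a linear map. The positive constants $c,C$ depend only on $\sigma$ and may change from line to line. In the proof of Theorem 1, $n$ is large in terms of $\sigma$.

## 3 Main results

### 3.1 A model in which consistency requires interpolation

We first describe the mechanism. Let $g=X\theta\sim\mathsf N(0,I_n)$ be the noiseless responses. Imagine a learner that sees only $y=g+\sigma w$. It reports fitted values $a\in\mathbb R^n$ and a polynomial $F$ on $\mathbb R^n$, and it pays

$$
\mathcal L_g(a,F)=\Big(\frac{\langle a,g\rangle}{n}-1\Big)^2+\Big\|\frac a{\sqrt n}-\nabla F(\beta g)\Big\|^2+\|F\|_*^2,
\qquad \beta=\sqrt{\frac{1+\sigma^2}{n}}. \tag{1}
$$

Here $\|\cdot\|_*$ is a weighted Euclidean norm on the coefficients of $F$.

The component of $\beta g$ along $y$ is $1+O_P(n^{-1/2})$, and the rest is noise to the learner. A polynomial of high degree and very small norm can have a derivative of order one at $\beta g$ in the direction of $y$. The learner cannot arrange this in any direction orthogonal to $y$. A small loss therefore forces $a$ to be nearly parallel to $y$, and the first term of (1) then forces $a\approx y$. In Section 4 we build a covariance for which linear regression simulates this problem.

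**Theorem 1.** *Fix $\sigma>0$. For all large $n$ there are a dimension $d\le\exp(Cn^{3/2})$, a family $\mathcal M_n$ of models with $\theta^\top\Sigma\theta=1$, and a prior on $\mathcal M_n$, such that the following hold under Assumptions A1 and A2.*

*(i)* **(interpolation suffices)** *There is an estimator $\hat\theta_{\rm int}$ such that, under every model in $\mathcal M_n$, we have $\mathsf{Train}(\hat\theta_{\rm int})=0$ almost surely and, with probability at least $1-C/\log n$,*

$$
\mathsf{Pred}(\hat\theta_{\rm int})\le \frac{C\log^7n}{\sqrt n}.
$$

*(ii)* **(interpolation is necessary)** *For every estimator $\hat\theta$, with probability at least $1-C/\log n$ over the model, the data and the seed,*

$$
\mathsf{Train}(\hat\theta)\le C\Big(\mathsf{Pred}(\hat\theta)+\frac{\log n}n\Big).
$$

*(iii)* **(cost of not fitting)** *Let $n^{-1/2}\log^7n\le\epsilon^2\le1$. Every estimator with $\mathsf{Train}\ge\epsilon^2$ almost surely has $\mathsf{Pred}\ge c\epsilon^2$, and some such estimator has $\mathsf{Pred}\le C\epsilon^2$. Each bound holds with probability at least $1-C/\log n$.*

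Parts (i) and (ii) say that consistent estimators exist and that all of them have training error tending to zero. This holds even when the noise is much larger than the signal. Part (iii) gives the same linear cost of not fitting as [4, Theorem 1]. Here, however, the threshold vanishes with $n$ at fixed $\sigma$, and the cost dominates the prediction error.

The theorem also has a reading without priors. The interpolator is uniformly consistent over $\mathcal M_n$, and every uniformly consistent estimator asymptotically interpolates along some sequence of models in $\mathcal M_n$.

### 3.2 Optimality of the gap

In Theorem 1, keeping the training error at a constant fraction of $\sigma^2$ multiplies the prediction error by at least $c\sqrt n/\log^7n$. The next result shows that no example can do much better. It makes no assumption on the design.

**Theorem 2.** *Fix $\alpha,\eta\in(0,1)$ and let $n\ge n_0(\alpha,\eta)$. For every estimator $\hat\theta$ there is an estimator $\tilde\theta$, computed from two calls to $\hat\theta$, with the following property. For all fixed $X,\theta,\Sigma$ and $\delta>0$, if $y=X\theta+\sigma w$ with $w\sim\mathsf N(0,I_n)$, then*

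$$
\mathbb P\Big(\mathsf{Train}(\tilde\theta)\ge(1-\alpha)^2\sigma^2\ \text{ and }\ \mathsf{Pred}(\tilde\theta)\le\frac{25\sqrt n}{\alpha^2\eta}\,\delta\Big)
\ \ge\ 1-2\,\mathbb P\big(\mathsf{Pred}(\hat\theta)>\delta\big)-\eta .
$$

The proof is in Appendix C. The inequality can be averaged over any prior and design.

Take any prior with property (ii) of Theorem 1, and suppose $\mathsf{Pred}(\hat\theta)\le\delta$ with probability at least $3/4$. Choose $\alpha=1/2$ and $\eta=1/4$. With probability at least $1/4$, the estimator $\tilde\theta$ has $\mathsf{Train}\ge\sigma^2/4$ and $\mathsf{Pred}\le400\sqrt n\,\delta$. Property (ii) then forces $\delta\ge c/\sqrt n$. The rate in Theorem 1(i) is thus optimal up to logarithms, both for our prior and among all priors with property (ii).

### 3.3 What any example must look like

Besides the dimension, our example has two unusual features: its covariance is unknown, and it is built for one sample size. The following elementary result, proved in Appendix D, explains why.

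**Theorem 3.** *Let Assumptions A1 and A2 hold.*

*(i)* **(known covariance)** *Suppose $\Sigma_0/\kappa\preceq\Sigma\preceq\Sigma_0$ almost surely, for a deterministic $\Sigma_0$ and some $\kappa\ge1$. A draw $\tilde\theta$ from the posterior of $\theta$ has $\mathsf{Train}(\tilde\theta)\sim\sigma^2\chi_n^2/n$. Moreover, for every estimator $\hat\theta$ and every $\delta>0$,*

$$
\mathbb P\big(\mathsf{Pred}(\tilde\theta)>4\kappa\delta\big)\le2\,\mathbb P\big(\mathsf{Pred}(\hat\theta)>\delta\big).
$$

*The same holds with $\kappa=1$ whenever $\Sigma$ and $\theta$ are independent.*

*(ii)* **(additional data)** *Suppose that some estimator based on $n$ examples has $\mathsf{Pred}\to0$ and $\mathsf{Train}\to0$ in probability. For each fixed $\alpha\in(0,1)$, there is a consistent estimator based on $n+\lceil\alpha n\rceil$ examples from the same model whose training error is at least $\sigma^2$ with probability tending to one.*

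By part (i), no choice of prior and fixed covariance in the frameworks of [3, 4] can make interpolation necessary for consistency. By part (ii), the necessity cannot survive a constant-factor increase in the sample size.

## 4 Proof of Theorem 1

### 4.1 Reduction to a sequence problem

Set

$$
j=\lceil\log n\rceil,\qquad J=j^3,\qquad k=\lfloor\sqrt n/j^4\rfloor,\qquad \mathcal D=\{k+1,2k+1,\dots,Jk+1\}.
$$

The largest element of $\mathcal D$ is $K=Jk+1\le2\sqrt n/j$. For a Euclidean space $E$, let $\mathcal F(E)=\bigoplus_{\ell\in\mathcal D}\mathrm{Sym}^\ell(E)$, where $\mathrm{Sym}^\ell(E)\subset E^{\otimes\ell}$ is the space of symmetric tensors. For $F=(F_\ell)\in\mathcal F(\mathbb R^n)$ define

$$
F(x)=\sum_{\ell\in\mathcal D}\langle F_\ell,x^{\otimes\ell}\rangle,\qquad \|F\|_*^2=J\sum_{\ell\in\mathcal D}\ell\,\|F_\ell\|^2 .
$$

This completes the definition of the loss (1). The first lemma solves the problem of Section 3.1, and we prove it in Appendix B.1.

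**Lemma 4.1.** *Let $g,w\sim\mathsf N(0,I_n)$ be independent, and let $y=g+\sigma w$.*

*(i) There is $F_y\in\mathcal F(\mathbb R^n)$, depending only on $y$, such that $\mathcal L_g(y,F_y)\le Cj^7/\sqrt n$ with probability at least $1-C/j$.*

*(ii) Let $(a,F)\in\mathbb R^n\oplus\mathcal F(\mathbb R^n)$ be any function of $y$ and of randomness independent of $(g,w)$. With probability at least $1-C/j$,*

$$
\|a-y\|^2/n\le C\big(\mathcal L_g(a,F)+j/n\big). \tag{2}
$$

**Latent predictors.** We next represent each pair $(a,F)$ as a linear predictor on a space of latent variables. Let $N=n^{14}$ and

$$
\mathcal V=\mathbb R\oplus\mathbb R^N\oplus\mathbb R^N\oplus\mathcal F(\mathbb R^N),\qquad p=\dim\mathcal V,
$$

with the unweighted Euclidean inner product. Write $v=(v^0,v^1,v^2,v^3)$ for the four blocks, and let $e_0=(1,0,0,0)$.

Let $V\in\mathbb R^{n\times p}$ have rows $v_1,\dots,v_n\in\mathcal V$. Let $g=Ve_0$, and let $Z\in\mathbb R^{n\times N}$ have rows $v_i^1$. Put $Q=Z^\top/\sqrt N$ and $G=Q^\top Q$. Define the linear maps

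$$
\begin{aligned}
\psi(a,F)&=\Big(\frac{\langle a,g\rangle}n,\ \ 0,\ \ Q\Big(\frac a{\sqrt n}-\nabla F(\beta g)\Big),\ \ \big(\sqrt{J\ell}\,Q^{\otimes\ell}F_\ell\big)_{\ell\in\mathcal D}\Big),\\
\Psi(a,F)&=\psi(a,F)+\Big(0,\ Z^\top(ZZ^\top)^{-1}\big(Ga-V\psi(a,F)\big),\ 0,\ 0\Big).
\end{aligned}
$$

Suppressing the argument $(a,F)$, we have

$$
V\Psi=Ga,\qquad \|\Psi-e_0\|^2=\|\psi-e_0\|^2+\big\|Z^\top(ZZ^\top)^{-1}(Ga-V\psi)\big\|^2. \tag{3}
$$

If $\|G-I\|\le n^{-5}$, the squared singular values of $Q^{\otimes\ell}$ lie in $[1/2,2]$ for all $\ell\le K$. In that case

$$
\tfrac12\mathcal L_g(a,F)\le\|\psi(a,F)-e_0\|^2\le2\mathcal L_g(a,F). \tag{4}
$$

So $\Psi(a,F)$ has fitted values close to $a$, and its squared distance from $e_0$ is at least half the loss (1).

The map $\Psi$ depends on the sample $V$, but a covariance must be chosen before the sample is drawn. The second lemma removes this obstacle. Define

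$$
\mathcal T(E)=\bigoplus_{\ell\in\{1\}\cup\mathcal D}E^{\otimes(2n+\ell)}.
$$

For a linear map $A:E\to E'$, let $A^\otimes:\mathcal T(E)\to\mathcal T(E')$ apply $A$ in every tensor slot.

**Lemma 4.2.** *There are a linear map $\varphi:\mathcal T(\mathcal V)\to\mathcal V$ and a linear surjection $\pi:\mathcal T(\mathbb R^n)\to\mathbb R^n\oplus\mathcal F(\mathbb R^n)$, neither depending on $V$, such that*

$$
\varphi\big((V^\top)^\otimes T\big)=\det(G)\,\Psi(\pi T)
$$

*for all $T\in\mathcal T(\mathbb R^n)$ and all $V$ for which $G$ is invertible.*

The proof is in Appendix B.2.

**The model.** Let $m=n(p+2)$. Let $s\in(0,1]$ and $L,R>0$ be constants, to be chosen in Lemma 4.3. The models in $\mathcal M_n$ are indexed by triples $(O,\omega,M)$, whose components are independent under the prior:

- $O=[O_1\ O_2]$ is a uniformly random linear isometry from $\mathbb R^{n+1}\oplus\mathcal V$ into $\mathbb R^m$;
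- $\omega\in\mathcal T(\mathbb R^m)$ is a standard Gaussian vector;
- $M:\mathcal T(\mathbb R^m)\to\mathbb R^n$ is a standard Gaussian matrix.

Set $\Delta=O_2^\top/s$ and $\Pi=(OO^\top)^\otimes$. To generate a feature vector, draw a standard Gaussian vector $(u,u',\zeta,v)\in\mathbb R^{n+1}\oplus\mathbb R^n\oplus\mathbb R\oplus\mathcal V$. Let

$$
x=(x^{\rm key},x^{\rm lock},u')\in\mathbb R^m\oplus\mathcal T(\mathbb R^m)\oplus\mathbb R^n,
$$

where, for all $t\in\mathcal T(\mathbb R^m)$,

$$
\begin{aligned}
x^{\rm key}&=O_1u+sO_2v,\\
\langle x^{\rm lock},t\rangle&=\langle v,\varphi(\Delta^\otimes t)\rangle+L\zeta\,\langle\omega,(I-\Pi)t\rangle+R\,\langle u',Mt\rangle .
\end{aligned} \tag{5}
$$

Given $(O,\omega,M)$, the vector $x$ is linear in $(u,u',\zeta,v)$. It is therefore centered Gaussian, and we let $\Sigma$ be its covariance. Take $\theta=(O_2e_0/s,0,0)$. Then $x^\top\theta=v^0$, so $\theta^\top\Sigma\theta=1$ and $y=g+\sigma w$. Since $p\le N^{K+1}$, we have $\log m\le C\sqrt n$. Hence $d\le(J+3)m^{2n+K}\le\exp(Cn^{3/2})$.

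The idea of (5) is as follows. A key encodes $v$, but for small $s$ a learner who does not know $O$ cannot read it. The learner can still use tensor products of the observed keys as coefficients on the lock block, which produces the predictors $\Psi(a,F)$. The term with $L$ penalizes all other coefficients the learner might try. The term with $R$ has rank exactly $n$, and it hides the rest of the lock block from a sample of size $n$.

**Decomposing an estimator.** Let $U$, $U'$, $W$ and $V$ be the matrices with rows $u_i$, $u_i'$, $(u_i,u_i',\zeta_i)$ and $v_i$, for $i\le n$. Write an estimator as $\hat\theta=(t_0,t,t')$, and set

$$
b=\big(O_1^\top t_0,\ \ RMt+t',\ \ L\langle\omega,(I-\Pi)t\rangle\big),\qquad \lambda=sO_2^\top t_0+\varphi(\Delta^\otimes t).
$$

Then $x^\top\hat\theta=\langle(u,u',\zeta),b\rangle+\langle v,\lambda\rangle$, so

$$
\mathsf{Pred}(\hat\theta)=\|b\|^2+\|\lambda-e_0\|^2,\qquad X\hat\theta=Wb+V\lambda. \tag{6}
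$$

The observed keys are the columns of $B=O_1U^\top+sO_2V^\top$. This matrix has rank $n$ almost surely, and it satisfies $\Delta B=V^\top$ and $OO^\top B=B$. With $B^\dagger$ the pseudoinverse, define

$$
T=(B^\dagger)^\otimes t,\qquad t^\parallel=B^\otimes T,\qquad (a,F)=\det(G)\,\pi T .
$$

Thus $t^\parallel$ is the orthogonal projection of $t$ onto $\mathcal T(\mathrm{range}\,B)$. Lemma 4.2 gives

$$
\lambda=\Psi(a,F)+r,\qquad r=sO_2^\top t_0+\varphi\big(\Delta^\otimes(t-t^\parallel)\big). \tag{7}
$$

The last lemma, proved in Appendix B.3, says that every estimator is in effect solving the sequence problem.

**Lemma 4.3.** *There are $s,L,R$, depending only on $n$ and $\sigma$, such that the following holds for every estimator with probability at least $1-C/j$. The pair $(a,F)$ in (7) satisfies (2), and $\max\{\|r\|,\|Vr\|\}\le\|b\|$.*

### 4.2 Main proof of Theorem 1

Fix $s,L,R$ as in Lemma 4.3. We work on the event of Lemma A.1, which has probability at least $1-C/n$.

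**Part I: Interpolation suffices.** Fix any $(O,\omega,M)$. Using a fixed right inverse of $\pi$, choose $T_y$ with $\pi T_y=(y,F_y)$. Let $X^{\rm lock}$ be the lock block of $X$, and define

$$
\hat\theta_{\rm int}=(0,t,t'),\qquad t=B^\otimes T_y,\qquad t'=(U')^{-1}(y-X^{\rm lock}t).
$$

This is a function of the data, and $X\hat\theta_{\rm int}=y$.

Since $\Pi t=t$, we have $b=(0,b',0)$ for some $b'\in\mathbb R^n$. Lemma 4.2 gives $\lambda=\det(G)\Psi(y,F_y)$. By (3) and (6), $U'b'=(I-\det(G)G)y$, so

$$
\|b\|\le n^{5/2}\cdot4n^{-4}\cdot C\sqrt n\le C/n.
$$

Let $\psi=\psi(y,F_y)$. By (4) and Lemma 4.1(i), $\|\psi-e_0\|^2\le Cj^7/\sqrt n$ with probability at least $1-C/j$. In particular, $\|\psi\|\le2$.

The vector $\psi$ is a function of $(g,w,Z)$, and $\psi^1=0$. Given $(g,w,Z)$, the vector $V\psi-\psi^0g$ therefore has second moment at most $n\|\psi\|^2$. By Markov's inequality, $\|Gy-V\psi\|\le Cn$ outside a further event of probability $1/n$. Now (3) gives

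$$
\|\Psi(y,F_y)-e_0\|^2\le Cj^7/\sqrt n+Cn^2/N .
$$

Since $|\det G-1|\le2n^{-4}$, equation (6) yields $\mathsf{Pred}(\hat\theta_{\rm int})\le Cj^7/\sqrt n$.

**Part II: Interpolation is necessary.** Take any estimator, and work also on the event of Lemma 4.3. Using (4), (3), (7) and (6) in turn,

$$
\mathcal L_g(a,F)\le2\|\Psi(a,F)-e_0\|^2\le4\|\lambda-e_0\|^2+4\|r\|^2\le4\,\mathsf{Pred}(\hat\theta).
$$

Inequality (2) then gives $\|a-y\|^2/n\le C(\mathsf{Pred}(\hat\theta)+j/n)$. By (3), (6) and (7), $X\hat\theta=Wb+Vr+Ga$. Hence

$$
\|X\hat\theta-y\|\le(3\sqrt n+1)\|b\|+2\|a-y\|+n^{-5}\|y\| .
$$

Squaring, dividing by $n$ and using $\|b\|^2\le\mathsf{Pred}(\hat\theta)$ proves (ii).

**Part III: Cost of not fitting.** The lower bound follows from (ii), because $\log n/n=o(\epsilon^2)$. For the upper bound, let $\nu=\epsilon\sqrt n/\|y\|$ and $\hat\theta=(1-\nu)\hat\theta_{\rm int}$. Then $\mathsf{Train}(\hat\theta)=\epsilon^2$. On the event of Part I we have $\nu\le2\epsilon\le2$, so

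$$
\|\hat\theta-\theta\|_\Sigma\le\|\hat\theta_{\rm int}-\theta\|_\Sigma+\nu\|\theta\|_\Sigma\le C\epsilon. \qquad\blacksquare
$$

## 5 Discussion

Consider the largest factor in prediction error that a learner can lose by keeping its training error at a fixed fraction of the noise variance. In Gaussian linear regression, this factor is bounded by a constant when the covariance is known. When the covariance is unknown, it is $\sqrt n$ up to logarithms, which is enough to make benign overfitting the only route to consistency.

Our example is a worst-case construction, and we do not propose it as a model of real data. Its covariance is singular and its dimension is enormous. The bounds of [8, 11] require only $d/n\to\infty$, and we do not know whether polynomial dimension is possible. Theorem 3(ii) also leaves open whether the necessity can persist over a growing window of $o(n)$ sample sizes. Finally, the proof of Theorem 2 uses the smoothness of Gaussian noise, so other noise distributions may allow larger gaps.

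## A Facts about Gaussian matrices

We use two standard small-ball bounds. A standard normal variable lies in $[-x,x]$ with probability at most $x$. A coordinate of a uniformly random unit vector in $\mathbb R^D$, $D\ge3$, lies in $[-x/\sqrt D,x/\sqrt D]$ with probability at most $x$.

**Lemma A.1.** *With probability at least $1-C/n$, we have $\sqrt n/2\le\|y\|\le C\sqrt n$, $\|g\|\le2\sqrt n$, and*

$$
\|W\|\le3\sqrt n,\qquad \|(U')^{-1}\|\le n^{5/2},\qquad \|G-I\|\le n^{-5}.
$$

*The last bound implies $|\det G-1|\le2n^{-4}$ and $\|I-\det(G)G\|\le4n^{-4}$.*

*Proof.* The bounds on $y$ and $g$ follow from Chebyshev's inequality.

An $n\times n'$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{n'}+x$ with probability at least $1-e^{-x^2/2}$ [6, Theorem II.13]. We apply this to $W$, with $n'=2n+2$.

The norm of the $i$th column of $(U')^{-1}$ is the reciprocal of the distance from $u_i'$ to the span of the other rows. This distance is distributed as $|\mathsf N(0,1)|$. So all columns have norm at most $n^2$ with probability at least $1-1/n$.

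Finally, $\mathbb E\|G-I\|_F^2=(n^2+n)/N\le2n^{-12}$, and Markov's inequality applies. The two consequences follow by diagonalizing $G$. ∎

## B Proofs of the lemmas for Theorem 1

### B.1 Proof of Lemma 4.1

Let $\hat y=y/\|y\|$ and $P=I-\hat y\hat y^\top$. Gaussian conditioning gives

$$
\beta g=\frac{y}{\sqrt{n(1+\sigma^2)}}+\frac{\sigma}{\sqrt n}\,\xi,
$$

where $\xi\sim\mathsf N(0,I_n)$ is independent of $y$. Write $\beta g=h\hat y+\chi$ with $\chi\perp\hat y$. Given $(y,h)$, we have $\chi\sim\mathsf N(0,\sigma^2P/n)$. Also $\mathbb E(h-1)^2\le(2+\sigma^2)/n$. By Chebyshev's inequality, with probability at least $1-C/j$,

$$
|h-1|\le\sqrt{j/n},\qquad \big|\langle y,g\rangle/n-1\big|\le\sqrt{j/n},\qquad \|g\|\le2\sqrt n,\qquad \|y\|\le C\sqrt n. \tag{8}
$$

The first bound implies $h>0$ and $\max(1,h)^K\le\exp(2/\sqrt j)\le2$.

**Part I: The polynomial $F_y$.** Let $\vartheta=1-1/j$, and define

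$$
f(z)=(1-z)\sum_{i=0}^{j^2-1}(\vartheta z)^i=\frac{1-z}{1-\vartheta z}\big(1-(\vartheta z)^{j^2}\big),\qquad q(z)=1-f(z)^j=\sum_{i=1}^Jq_iz^i .
$$

The polynomial $q$ has no constant term because $f(0)=1$.

For $|z|=1$ we have $|1-\vartheta z|^2=(1-\vartheta)^2+\vartheta|1-z|^2$. The ratio $|1-z|/|1-\vartheta z|$ is therefore largest at $z=-1$, where it equals $2/(1+\vartheta)\le1+1/j$. Also $\vartheta^{j^2}\le1/j$. Hence $|q|\le1+(1+1/j)^{2j}\le1+e^2$ on the unit circle, and Parseval's identity gives $\sum_iq_i^2\le(1+e^2)^2$.

Define

$$
F_y(x)=\frac{\|y\|}{\sqrt n}\sum_{i=1}^J\frac{q_i}{ki+1}\langle\hat y,x\rangle^{ki+1}.
$$

Then $\nabla F_y(\beta g)=q(h^k)\,y/\sqrt n$. On the event (8),

$$
\|F_y\|_*^2=\frac{J\|y\|^2}{n}\sum_{i=1}^J\frac{q_i^2}{ki+1}\le\frac{CJ}k\le\frac{Cj^7}{\sqrt n}.
$$

On the same event, $|1-h^k|\le2k\sqrt{j/n}\le2j^{-7/2}$ and $\sum_{i<j^2}(\vartheta h^k)^i\le2j$. So $|f(h^k)|\le4j^{-5/2}\le1/e$, and $|1-q(h^k)|\le1/n$. The three terms of $\mathcal L_g(y,F_y)$ are thus at most $j/n$, $C/n^2$ and $Cj^7/\sqrt n$. This proves (i).

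**Part II: Derivatives orthogonal to $y$.** Condition on $y$, on the auxiliary randomness, and on a value of $h$ satisfying the first bound in (8). Then $(a,F)$ is fixed, and $\chi\sim\mathsf N(0,\sigma^2P/n)$. We claim that, with conditional probability at least $1-C/j$,

$$
\|P\nabla F(\beta g)\|\le4\|F\|_* . \tag{9}
$$

Fix $\ell\in\mathcal D$. Let $S_i\in\mathrm{Sym}^i(\hat y^\perp)$ be obtained from $F_\ell$ by contracting $\ell-i$ slots with $\hat y$ and restricting the others to $\hat y^\perp$. By symmetry, $\|F_\ell\|^2=\sum_i\binom\ell i\|S_i\|^2$, and

$$
\langle F_\ell,(h\hat y+\chi)^{\otimes\ell}\rangle=\sum_{i=0}^\ell\binom\ell ih^{\ell-i}\langle S_i,\chi^{\otimes i}\rangle .
$$

Differentiating in $\chi$ shows that $F_\ell$ contributes $\sum_{i=0}^{\ell-1}D_{\ell,i}$ to $P\nabla F(\beta g)$, where

$$
D_{\ell,i}=(i+1)\binom{\ell}{i+1}h^{\ell-i-1}\,S_{i+1}(\chi^{\otimes i},\cdot).
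$$

Let $A_i=\mathbb E[\chi^{\otimes i}(\chi^{\otimes i})^\top]$, and let $\chi'$ be an independent copy of $\chi$. For $i\le n$,

$$
\|A_i\|^2\le\|A_i\|_F^2=\mathbb E\langle\chi,\chi'\rangle^{2i}
=\Big(\frac{\sigma^2}n\Big)^{2i}(2i-1)!!\prod_{l=0}^{i-1}(n-1+2l)\le\Big(\frac{6\sigma^4}{n}\Big)^i\,i! .
$$

Set $\rho=\sqrt6\,\sigma^2K/\sqrt n\le C/j$. We have $\mathbb E\|S_{i+1}(\chi^{\otimes i},\cdot)\|^2\le\|A_i\|\,\|S_{i+1}\|^2$ and $\binom\ell{i+1}\le\ell^{i+1}/(i+1)!$. Therefore

$$
\mathbb E\|D_{\ell,i}\|^2\le4(i+1)^2\binom\ell{i+1}\|F_\ell\|^2\|A_i\|
\le\frac{4(i+1)}{\sqrt{i!}}\,\rho^i\,\ell\|F_\ell\|^2\le9\rho^i\,\ell\|F_\ell\|^2 .
$$

Since $|\mathcal D|=J$, the Cauchy–Schwarz inequality gives $\sum_\ell\sqrt\ell\,\|F_\ell\|\le\|F\|_*$. The terms with $i=0$ do not depend on $\chi$, so their sum has norm at most $3\|F\|_*$. For $\rho\le1/4$, the sum of the other terms has $L^2$ norm at most $6\sqrt\rho\,\|F\|_*$. By Markov's inequality, (9) fails with probability at most $36\rho$.

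**Part III: Conclusion.** Suppose (8) and (9) hold, and write $\mathcal L=\mathcal L_g(a,F)$. Then

$$
\|Pa\|/\sqrt n\le\|a/\sqrt n-\nabla F(\beta g)\|+4\|F\|_*\le5\sqrt{\mathcal L}.
$$

Write $a=a_0y+Pa$. The first term of (1) gives

$$
\big|a_0\langle y,g\rangle/n-1\big|\le\sqrt{\mathcal L}+\|Pa\|\,\|g\|/n\le11\sqrt{\mathcal L}.
$$

By (8), it follows that $|a_0-1|\le2(11\sqrt{\mathcal L}+\sqrt{j/n})$. Since $\|a-y\|^2=(a_0-1)^2\|y\|^2+\|Pa\|^2$, inequality (2) follows. ∎

### B.2 Proof of Lemma 4.2

Let $\mathrm{sym}$ denote averaging over permutations of the tensor slots. Define multilinear maps $\psi_\ell:\mathcal V^\ell\to\mathcal V$ as follows. Set $\psi_1(c_1)=(c_1^0/n,\,0,\,c_1^1/\sqrt{nN},\,0)$. For $\ell\in\mathcal D$, set

$$
\psi_\ell(c_1,\dots,c_\ell)=\Big(0,\ \ 0,\ \ -\sum_{i=1}^\ell\frac{c_i^1}{\sqrt N}\prod_{l\ne i}\beta c_l^0,\ \ \frac{\sqrt{J\ell}}{N^{\ell/2}}\,\mathrm{sym}(c_1^1\otimes\dots\otimes c_\ell^1)\Big).
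$$

For $\alpha_1,\dots,\alpha_\ell\in\mathbb R^n$, let $\iota(\alpha)=(\alpha_1,0)$ if $\ell=1$, and $\iota(\alpha)=(0,\mathrm{sym}(\alpha_1\otimes\dots\otimes\alpha_\ell))$ otherwise. In the second case the associated polynomial is $\prod_i\langle\alpha_i,x\rangle$. If $c_i=V^\top\alpha_i$, then $c_i^0=\langle\alpha_i,g\rangle$ and $c_i^1=\sqrt NQ\alpha_i$. Hence $\psi_\ell(c)=\psi(\iota(\alpha))$.

Now take $\mu_1,\dots,\mu_n,\nu_1,\dots,\nu_n\in\mathcal V$, and let $\Gamma=(\langle\mu_i^1,\nu_l^1\rangle/N)_{i,l\le n}$. We define $\varphi$ on the tensor product of the $\mu_i$, the $\nu_l$ and $c_1,\dots,c_\ell$ by its inner product with each $v\in\mathcal V$:

$$
\langle\varphi(\mu\otimes\nu\otimes c),v\rangle=
\det\begin{pmatrix}\Gamma&\big(\langle\mu_i,\psi_\ell(c)\rangle\big)_i\\[2pt] \big(\langle v^1,\nu_l^1\rangle/N\big)_l&\langle v,\psi_\ell(c)\rangle\end{pmatrix}
+\mathbf 1_{\ell=1}\det(\Gamma)\,\frac{\langle v^1,c_1^1\rangle}N .
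$$

Each of $\mu_1,\dots,\mu_n,v$ enters one row of the matrix linearly. Each of $\nu_1,\dots,\nu_n,\psi_\ell(c)$ enters one column linearly. The right side is thus multilinear, and it defines a linear map $\varphi$ on $\mathcal T(\mathcal V)$. It is alternating in the $\mu_i$ and in the $\nu_l$.

Suppose the $\mu_i$ and the $\nu_l$ are the columns of $V^\top A$ and $V^\top A'$, where $A,A'\in\mathbb R^{n\times n}$, and suppose $c_i=V^\top\alpha_i$. By alternation, the right side is $\det A\,\det A'$ times its value at $\mu_i=\nu_i=v_i$. At that point $\Gamma=G$. With $\psi=\psi(\iota(\alpha))$, the Schur complement formula shows that this value is

$$
\det(G)\Big(\langle v,\psi\rangle-\big\langle v^1,Z^\top(ZZ^\top)^{-1}V\psi\big\rangle+\mathbf 1_{\ell=1}\big\langle v^1,Z^\top\alpha_1/N\big\rangle\Big).
$$

Since $Z^\top\alpha_1/N=Z^\top(ZZ^\top)^{-1}G\alpha_1$, this equals $\det(G)\langle v,\Psi(\iota(\alpha))\rangle$.

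Let $\pi$ send the tensor product of the columns of $A$, the columns of $A'$ and the $\alpha_i$ to $\det A\,\det A'\,\iota(\alpha)$. This expression is multilinear, so it defines a linear map. The map is surjective because the vectors $\iota(\alpha)$ span $\mathbb R^n\oplus\mathcal F(\mathbb R^n)$. The identity in the lemma holds on product tensors, and hence everywhere. ∎

### B.3 Proof of Lemma 4.3

Let $\sigma_n(U)>0$ be the smallest singular value of $U$. Choose a constant $\Lambda\ge1$, depending only on $n$, such that with probability at least $1-1/n$,

$$
\|V\|\le\Lambda\qquad\text{and}\qquad(\|U\|+\|V\|)\,\frac{1+n\sqrt m}{\sigma_n(U)}+n\sqrt m\le\Lambda. \tag{10}
$$

Let $\mathcal E$ be the event that (2) and (10) hold and that

$$
\|t_0\|\le\Lambda\|O_1^\top t_0\|,\qquad \|t-t^\parallel\|\le2n\,|\langle\omega,(I-\Pi)t\rangle| . \tag{11}
$$

This event is determined by $(t_0,t)$ and $(O,\omega,U,V,w)$.

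Call $(t_0,t)$ *blind* if it is a function of $(B,y)$ and a seed independent of $(O,\omega,U,V,w)$. Parts I and II show that $\mathbb P(\mathcal E)\ge1-C/j$ for every blind pair. Part III extends this to every estimator. We choose $s$ first, then $L$, then $R$.

**Part I: The keys hide $g$.** By the rotation invariance of $O$,

$$
B=O'\,(UU^\top+s^2VV^\top)^{1/2},
$$

where $O'$ is a uniformly random $m\times n$ matrix with orthonormal columns, independent of $(U,V,w)$.

The Wishart matrix $UU^\top$ is independent of $(V,w)$ and has a density on the symmetric matrices. Translation is continuous in $L^1$. By dominated convergence, the total variation distance between the laws of

$$
(V,w,B)\qquad\text{and}\qquad\big(V,w,O'(UU^\top)^{1/2}\big)
$$

therefore tends to zero as $s\to0$. Fix $s\le1/(2\Lambda^2)$ for which this distance is at most $1/n$.

For a blind pair, $(a,F)$ is a function of $y$ and $(Z,B,\text{seed})$. Under the second law, this triple is independent of $(g,w)$, so Lemma 4.1(ii) applies. Hence under the true law, (2) holds with probability at least $1-C/j-1/n$.

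**Part II: Unobserved directions are penalized.** Condition on $(U,V,w,B)$ and the seed, which fixes the blind pair. Let $\mathcal B=\mathrm{range}\,B$, and let $\mathcal S$ be the row space of $[U\ \ sV]$. The conditioning determines $O$ on $\mathcal S$, which it maps onto $\mathcal B$. The restriction of $O$ to $\mathcal S^\perp$ remains a uniformly random isometry into $\mathcal B^\perp$.

Write $t_0=B\alpha+t_\perp$ with $t_\perp\in\mathcal B^\perp$, so that $O_1^\top t_0=U^\top\alpha+O_1^\top t_\perp$. Let $z$ be a unit vector in $\ker U$, which exists because $U$ has $n+1$ columns. Then $(z,0)\in\mathcal S^\perp$, so $O_1z$ is uniform on the unit sphere of $\mathcal B^\perp$. With probability at least $1-1/n$,

$$
\|O_1^\top t_0\|\ge|\langle z,O_1^\top t_0\rangle|=|\langle O_1z,t_\perp\rangle|\ge\frac{\|t_\perp\|}{n\sqrt m}.
$$

Also $\sigma_n(U)\|\alpha\|\le\|O_1^\top t_0\|+\|t_\perp\|$ and $\|B\|\le\|U\|+\|V\|$. Together with (10), these give the first bound in (11).

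For the second bound, write $OO^\top=P_{\mathcal B}+P'$. Here $P_{\mathcal B}$ projects onto $\mathcal B$, and $P'$ projects onto a uniformly random $(p+1)$-dimensional subspace of $\mathcal B^\perp$. Since $\dim\mathcal B^\perp=n(p+1)$, we have $\mathbb EP'=P_{\mathcal B^\perp}/n$.

Split $\mathcal T(\mathbb R^m)$ into orthogonal summands by choosing $\mathcal B$ or $\mathcal B^\perp$ in each slot. The projection $\Pi$ preserves every summand. The tensor $t-t^\parallel$ lies in the summands that have at least one $\mathcal B^\perp$ slot. On such a summand, applying $\Pi$ gives a norm no larger than applying $P'$ in that one slot. Thus

$$
\mathbb E\|\Pi(t-t^\parallel)\|^2\le\|t-t^\parallel\|^2/n .
$$

Since $\Pi t^\parallel=t^\parallel$, Markov's inequality gives $\|(I-\Pi)t\|^2\ge\|t-t^\parallel\|^2/2$ with probability at least $1-2/n$. The vector $\omega$ is independent of $(O,t)$. So $|\langle\omega,(I-\Pi)t\rangle|\ge\|(I-\Pi)t\|/n$ with probability at least $1-1/n$. This gives the second bound in (11).

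**Part III: The lock block is uninformative.** Set $L=4n\Lambda\|\varphi\|s^{-(2n+K)}$, and let $H=(O,\omega,W,V,w)$. By (5),

$$
X^{\rm lock}=Y+RU'M,
$$

where $Y$ is a function of $H$ that does not depend on $R$. The square matrix $U'$ is invertible almost surely, and $M$ is standard Gaussian and independent of $H$. Given $H$, removing $Y$ amounts to shifting $M$ by $(U')^{-1}Y/R$. The total variation distance between the laws of $(H,X^{\rm lock})$ and $(H,RU'M)$ is therefore at most

$$
\mathbb E\min\big\{1,\ \|(U')^{-1}Y\|_F/R\big\}.
$$

Fix $R$ for which this is at most $1/n$.

Suppose an estimator is given $RU'M$ in place of $X^{\rm lock}$. Its pair $(t_0,t)$ is then blind, because $(U',RU'M)$ is independent of $(O,\omega,U,V,w)$. Hence $\mathbb P(\mathcal E)\ge1-C/j$ for every estimator in the true model as well.

Finally, $\|O_1^\top t_0\|\le\|b\|$ and $L|\langle\omega,(I-\Pi)t\rangle|\le\|b\|$ by the definition of $b$. On $\mathcal E$, (7) and (11) therefore give

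$$
\|r\|\le s\Lambda\|b\|+\|\varphi\|\,s^{-(2n+K)}\,\frac{2n\|b\|}L\le\frac{\|b\|}\Lambda .
$$

Since $\Lambda\ge\max\{1,\|V\|\}$, the lemma follows. ∎

## C Proof of Theorem 2

By scaling, assume $\sigma=1$. Let $\tau^2=\eta/\sqrt n$, draw an independent $\xi\sim\mathsf N(0,I_n)$, and set $y'=y+\tau\xi$. Using independent seeds, compute

$$
\theta_0=\hat\theta(X,y),\qquad\theta_1=\hat\theta(X,y').
$$

Define

$$
r_0=y-X\theta_0,\qquad r_1=y'-X\theta_1,\qquad D=X(\theta_1-\theta_0)=\tau\xi+r_0-r_1 .
$$

If $\|r_0\|\ge(1-\alpha)\sqrt n$ or $D=0$, output $\tilde\theta=\theta_0$. Otherwise output

$$
\tilde\theta=\theta_0+\mu(\theta_1-\theta_0),\qquad|\mu|=(1-\alpha)\sqrt n/\|D\|, \tag{12}
$$

with the sign chosen so that $\mu\langle r_0,D\rangle\le0$. In this case $\|y-X\tilde\theta\|=\|r_0-\mu D\|\ge(1-\alpha)\sqrt n$.

**Part I: Both calls predict well.** The Kullback–Leibler divergence of the law of $y'$ from that of $y$ is

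$$
\frac n2\big(\tau^2-\log(1+\tau^2)\big)\le\frac{\eta^2}4 .
$$

By Pinsker's inequality, the two laws are within $\eta/2$ in total variation. So both $\theta_0$ and $\theta_1$ have $\mathsf{Pred}\le\delta$ with probability at least $1-2\mathbb P(\mathsf{Pred}(\hat\theta)>\delta)-\eta/2$.

**Part II: An estimator that overfits must move.** Let $w'=w+\tau\xi$. Then

$$
\xi=\frac{\tau w'}{1+\tau^2}+\frac{\xi'}{\sqrt{1+\tau^2}},
$$

where $\xi'\sim\mathsf N(0,I_n)$ is independent of $w'$ and the seeds, and hence of $r_1$. Also $\xi$ is independent of $r_0$. For $n\ge n_0(\alpha,\eta)$, the following therefore hold together with probability at least $1-\eta/2$:

$$
\Big(1-\frac\alpha8\Big)n\le\|\xi\|^2\le\frac{16n}9,\qquad\|w'\|\le\Big(1+\frac\alpha8\Big)\sqrt n,
$$

$$
|\langle\xi,r_0\rangle|\le n^{1/8}\|r_0\|,\qquad|\langle\xi',r_1\rangle|\le n^{1/8}\|r_1\| .
$$

We claim that on this event, $\|r_0\|<(1-\alpha)\sqrt n$ implies $\|D\|\ge\alpha\tau\sqrt n/2$. We may assume $\|D\|\le\tau\sqrt n$. Then $\|r_1\|\le(1-\alpha+3\tau)\sqrt n\le\sqrt n$, and

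$$
\langle\xi,D\rangle\ge\tau\|\xi\|^2-\tau\|w'\|\,\|r_1\|-2n^{5/8}\ge\Big(\frac{3\alpha}4-3\tau\Big)\tau n-2n^{5/8}\ge\frac{2\alpha}3\,\tau n .
$$

The last step holds for large $n$ because $\tau n=\sqrt\eta\,n^{3/4}$. Dividing by $\|\xi\|\le\frac43\sqrt n$ proves the claim.

On the events of both parts, the training error of $\tilde\theta$ is thus at least $(1-\alpha)^2$. Moreover, either $\tilde\theta=\theta_0$ or $|\mu|\le2/(\alpha\tau)$. Hence

$$
\|\tilde\theta-\theta\|_\Sigma\le\Big(1+\frac4{\alpha\tau}\Big)\sqrt\delta\le\frac{5\sqrt\delta}{\alpha\tau}.
$$

Squaring gives the theorem. ∎

## D Proof of Theorem 3

**Part I: Known covariance.** Draw $(\tilde\Sigma,\tilde\theta)$ from the posterior, conditionally independently of $(\Sigma,\theta)$ and $\hat\theta$ given $(X,y)$. Then $(\tilde\Sigma,\tilde\theta,X,y,\hat\theta)$ has the same law as $(\Sigma,\theta,X,y,\hat\theta)$. This gives the law of $\mathsf{Train}(\tilde\theta)$, and it shows that $\|\tilde\theta-\hat\theta\|^2_{\tilde\Sigma}$ has the law of $\mathsf{Pred}(\hat\theta)$. Since $\Sigma\preceq\kappa\tilde\Sigma$,

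$$
\|\tilde\theta-\theta\|_\Sigma\le\sqrt\kappa\,\|\tilde\theta-\hat\theta\|_{\tilde\Sigma}+\|\hat\theta-\theta\|_\Sigma .
$$

A union bound proves the claim.

If $\Sigma$ and $\theta$ are independent, then $\theta$ is independent of $(\Sigma,X)$, and $y$ depends only on $(X,\theta,w)$. So $\Sigma$ and $\theta$ remain independent given $(X,y)$. The equality in law then holds with $\Sigma$ in place of $\tilde\Sigma$, and the same argument applies with $\kappa=1$.

**Part II: Additional data.** Let $n_1=\lceil\alpha n\rceil$, and let $X$ now contain all $n+n_1$ examples. Compute $\theta_0$ from the first $n$ examples and $\theta_1$ from the last $n$. Both are consistent.

On the first $n_1$ examples, the residual vector of $\theta_0$ has norm $o_P(\sqrt n)$. The estimator $\theta_1$ does not use these examples. Given the model, the design and $\theta_1$, its residual vector on them is Gaussian with covariance $\sigma^2I_{n_1}$. This vector therefore has norm at least $\sigma\sqrt{n_1}(1-o_P(1))$.

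Hence $D=X(\theta_1-\theta_0)$ satisfies $\|D\|\ge\sigma\sqrt{\alpha n}/2$ with probability tending to one. Extrapolate as in (12), with $|\mu|=\sigma\sqrt{n+n_1}/\|D\|\le2\sqrt{2/\alpha}$. The resulting estimator has training error at least $\sigma^2$, and it is consistent because $\mu$ is bounded. ∎
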